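# On the Learnability of Fair Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized classifier makes *fair use* of group attributes when no group would get more accurate predictions by withholding or misreporting them. Monteiro Paes, Long, Ustun and Calmon showed that auditing even the first half of this promise takes more data per group as the number $k$ of binary attributes grows. We ask how much data it takes to *train* an accurate model that keeps the whole promise exactly. We assume only that the generic model beats chance by a fixed margin on each group.

We show that each group can be guaranteed fair use with high probability, from a per-group sample size independent of $k$, if and only if the benchmark class has finite Littlestone dimension. Fair use with arbitrarily many attributes is therefore equivalent to online learning and to differentially private learning. For every other VC class, including linear classifiers, the optimal sample size is $\Theta(k^2/(\epsilon^2\delta^2))$, where $\epsilon$ is the excess error and $\delta$ is a group's failure probability. The same dichotomy holds for fair use in expectation over training. Serving all $2^k$ groups at once from a fixed dataset takes $8^k/\epsilon^2$ samples, up to factors polynomial in $k$. At $\epsilon=0.01$, the population of the world is too small for 11 attributes.

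## 1 Introduction

A screening tool may ask a patient about substance use, sexual history, or the result of a costly test. The patient has a reason to answer truthfully only if the truthful answer gives the most accurate prediction. *Fair use* formalizes this through two conditions [2, 3]. *Rationality* says that each group does at least as well with its own model as with a generic one. *Envy-freeness* says that each group does at least as well with its own model as with that of any other group.

Monteiro Paes et al. [1] studied whether an auditor can check rationality. Their bound implies that, with $k$ binary attributes, detecting a gain of $\epsilon$ takes on the order of $k/\epsilon^2$ samples from each group. This leaves open the question that faces the model developer. A developer chooses the model, and might hope to obtain fair use by construction however many attributes there are.

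Training a separate model for each group does not achieve this. If two of the deployed models are almost equally accurate on some group, the sample cannot tell which one that group should get. Existing guarantees exclude such near-ties by assumption. We show that a learner can remove them by adding a small, randomly chosen amount of noise to each model. We then determine when this can be done at a cost that does not grow with $k$.

| Fair use is required… | Infinite Littlestone dimension | Finite Littlestone dimension |
|---|---|---|
| for each group, with probability $1-\delta$ | $\Theta(k^2)$ | $\Theta(1)$ |
| for all groups, in expectation | $\Omega(k^2)$ and $O(k^3)$ | $\Theta(1)$ |
| for all groups at once, with probability $3/4$ | $4^k$ up to $\mathrm{poly}(k)$ | $4^k$ up to $\mathrm{poly}(k)$ |

**Table 1:** Samples per group as a function of $k$, for a fixed VC class and fixed $\epsilon,\delta$. The second row counts expected samples.

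Our contributions are as follows.

1. We characterize the classes that can be learned with fair use from a per-group sample size independent of $k$. For all other VC classes, we find the sample size up to a universal constant.
2. We determine the cost of serving all groups at once up to factors polynomial in $k$. This gives an explicit limit on the number of attributes.
3. We give a learner under which every group has exact fair use in expectation. For Littlestone classes and large $k$, it uses less data per group than any audit needs.

**Related Work** Preference-based fairness is due to Zafar et al. [4] and Ustun et al. [2]. The closest guarantees to ours are the generalization bounds of [2, 3]. These scale with the inverse square of the smallest empirical gap between a group's model and its alternatives, so they give no finite worst-case sample size. We know of no earlier bound that is free of such gaps. Joren et al. [5] let users opt out of personalization. Balcan et al. [6] study approximate envy-freeness between individuals.

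Finite Littlestone dimension characterizes online learning [7] and approximately private learning [8]. Our upper bound for such classes uses the rank of Moran and Yan [9], their lemma that majorities increase it, and the good families of Malliaris and Shelah [10]. The use of shared randomness follows work on replicable learning [11, 12] and perturbed leaders [13]. Degrading an option in order to price it is known as money burning [14].

Our lower bound combines the random-path argument of online learning [15] with two-point tests like those in [11]. It does not follow from lower bounds for privacy. Thresholds on $N$ points can be learned privately from $\mathrm{poly}(\log^*N)$ samples [16], whereas fair use with enough groups needs $\Omega(\log^2N)$ samples per group.

Our result in expectation follows the idea of Dughmi et al. [17] that exact incentives can be obtained by exactly simulating a smoothed maximum. The simulation adapts the methods of [18, 19].

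## 2 Defining Fair Use for a Learner

This section states the conditions that a learned model must meet and the assumptions behind our results.

### 2.1 Preliminaries

Features lie in a countable set $\mathcal X$, such as $\mathbb Q^p$, and labels lie in $\{\pm1\}$. There are $d=2^k$ groups $\mathbf g\in\{0,1\}^k$, with unknown distributions $P_{\mathbf g}$.

A *classifier* is a function $h:\mathcal X\to[-1,1]$ that predicts $+1$ with probability $(1+h(x))/2$. Its correlation under a distribution $Q$ and its error on group $\mathbf g$ are
$$c_Q(h)\triangleq\mathbb E_Q[Yh(X)],\qquad R(h,\mathbf g)\triangleq\tfrac12\big(1-c_{P_{\mathbf g}}(h)\big).$$
As in [1], a generic classifier $h_0:\mathcal X\to\{\pm1\}$ is given. A personalized model assigns a classifier $h_{\mathbf g}$ to each group.

**Definition 1** (Fair Use [1–3]). Group $\mathbf g$ receives *fair use* if
$$R(h_{\mathbf g},\mathbf g)\le R(h_0,\mathbf g)\quad\text{and}\quad R(h_{\mathbf g},\mathbf g)\le R(h_{\mathbf g'},\mathbf g)\ \text{ for all }\mathbf g'.$$
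Its *envy* is $R(h_{\mathbf g},\mathbf g)-\min_{\mathbf g'}R(h_{\mathbf g'},\mathbf g)$.

### 2.2 Serving a Group

Giving $h_0$ to everyone satisfies Definition 1, so we also require accuracy. Fix a benchmark class $\mathcal H$ of $\pm1$-valued functions.

**Definition 2** (Served Group). Group $\mathbf g$ is *served* if it receives fair use and $R(h_{\mathbf g},\mathbf g)\le\inf_{h\in\mathcal H}R(h,\mathbf g)+\epsilon$.

Consider a complete binary tree with a point of $\mathcal X$ at each internal node and the labels $\pm1$ on the two edges below it. The class $\mathcal H$ *shatters* the tree if each root-to-leaf path is consistent with some member of $\mathcal H$. The *Littlestone dimension* $L$ is the supremum of the depths of shattered trees. It is at most $\log_2|\mathcal H|$, and it is finite for many infinite classes. It is infinite for thresholds and linear classifiers on rational features.

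### 2.3 Assumptions

We assume that $\mathcal H$ has finite VC dimension $V$ and that $2\le L\le\infty$. We take $0<\epsilon\le1/100$ and $0<\delta\le1/32$.

Our only assumption on the data is that $R(h_0,\mathbf g)\le0.45$ for every group, that is,
$$c_{P_{\mathbf g}}(h_0)\ge\theta\triangleq1/10.\tag{1}$$
Appendix C shows that no sample size suffices if (1) is dropped, or if the classifiers must be deterministic.

## 3 Learning from a Fixed Dataset

This section treats the setting of [1], in which there are $m$ independent samples from each group.

### 3.1 Learning Setup

A learner is any randomized map from datasets to personalized models. It may pool data across groups, and its classifiers need not belong to $\mathcal H$.

**Definition 3** (Sample Complexity of Fair Use). Let $m_{\rm each}(k,\epsilon,\delta)$ be the least $m$ for which some learner satisfies $\Pr(\mathbf g\text{ is served})\ge1-\delta$ for every $\mathbf g$ and all distributions obeying (1). Define $m_{\rm all}(k,\epsilon)$ in the same way, with the requirement $\Pr(\text{all groups are served})\ge3/4$.

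In both cases a served group has no envy toward any of the other $2^k-1$ groups.

### 3.2 Limits for Serving Each Group

**Theorem 1** (Sample Complexity of Fair Use). *There is a universal constant $C$ such that, for $k\ge4\log_2(1/\delta)$,*
$$\frac{\min\{k,L\}^2}{C\epsilon^2\delta^2}\le m_{\rm each}(k,\epsilon,\delta)\le C\min\left\{\frac V{\epsilon^2}+\frac{k^2}{\epsilon^2\delta^2},\ \frac{L^4\ln^2(L/\epsilon\delta)}{\epsilon^2\delta^2}\right\}.$$
*The upper bound holds for all $k\ge1$ if $k$ is replaced by $k+\ln(1/\delta)$. The lower bound holds even if rationality is dropped and envy up to $\epsilon\delta^2/\min\{k,L\}$ is allowed.*

**Proof Sketch.** The learner offers all groups the same menu of classifiers, which includes $h_0$ unchanged. Each other item has its predictions flipped at a small random rate. Each group takes the item that is best on its sample, and the random rates make this item very likely to be best on its population. The cost depends on the logarithm of the number of nearly optimal items. One item per group gives the $k^2$ bound. When $L<\infty$, there is a fixed menu with boundedly many nearly optimal items under every distribution.

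For the lower bound, the best correlation attained by the deployed classifiers is a convex function of the distribution. Accuracy forces this function to bend at a constant fraction of the nodes along a random path in a shattered tree. A group near a bend cannot tell which side it is on. Appendix B.1 has the full proof.

**Corollary 1** (Fair Use and Online Learning). *The following are equivalent:*

1. *$\sup_km_{\rm each}(k,\epsilon,\delta)<\infty$ for some pair $(\epsilon,\delta)$;*
2. *$\sup_km_{\rm each}(k,\epsilon,\delta)<\infty$ for every pair $(\epsilon,\delta)$;*
3. *$L<\infty$;*
4. *$\mathcal H$ is online learnable with a finite mistake bound;*
5. *$\mathcal H$ is PAC learnable with approximate differential privacy.*

*If they fail, then $m_{\rm each}=\Theta\big(k^2/(\epsilon^2\delta^2)\big)$ for all $k\ge\max\{4\log_2(1/\delta),\sqrt V\}$.*

**Unequal Groups.** The proof of the upper bound for group $\mathbf g$ uses only that group's sample size and its own instance of (1). Small groups therefore do not weaken the guarantee for large ones.

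### 3.3 Limits for Serving All Groups

**Theorem 2** (Cost of Serving All Groups). *For $k\ge2$ and $d=2^k$,*
$$\frac{(d-2)^2}{800\,\epsilon^2\ln(2ed)}\le m_{\rm all}(k,\epsilon)\le C\,\frac{V+k^2d^2}{\epsilon^2}.$$

**Proof Sketch.** Spread the groups over a one-parameter family of width $O(\epsilon)$. The best deployed classifier must change somewhere in this family, and some group lies within $O(\epsilon/d)$ of the change. See Appendix B.3.

**Corollary 2** (Limit on the Number of Attributes). *Let $\epsilon=0.01$ and $k\ge11$, and divide $8\times10^9$ samples equally among the groups. For every learner there are distributions obeying (1) under which, with probability greater than $1/4$, some group is not served.*

**Epistemic Limits.** For a dataset of this size, [1] reports that auditing rationality breaks down at 19 attributes. The limit for training with full fair use is lower because the total sample size grows with the cube of the number of groups. Envy-freeness is the cause. Rationality alone is cheap to obtain, by keeping $h_0$ unless held-out data show a clear gain.

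## 4 Learning with Fair Use in Expectation

A person who never sees the training data cares about their overall chance of a wrong prediction, which averages over training. This section shows that the cubic cost disappears under that criterion, with no group left out.

### 4.1 Sampling Setup

The learner may now request samples from any group, one at a time, and must stop almost surely. It may also replace the generic classifier by $\kappa h_0$ for a constant $\kappa\in[1-\epsilon,1]$, which flips at most an $\epsilon/2$ share of its predictions. Appendix C shows that $\kappa=1$ is impossible.

**Definition 4** (Fair Use in Expectation). Let $m_{\rm mean}(k,\epsilon)$ be the infimum of the $m$ for which some learner has the following property. For all distributions obeying (1) and every $\mathbf g$, it requests at most $m$ samples from $\mathbf g$ in expectation, and
$$\mathbb ER(h_{\mathbf g},\mathbf g)\le\min\Big\{R(\kappa h_0,\mathbf g),\ \min_{\mathbf g'}\mathbb ER(h_{\mathbf g'},\mathbf g),\ \inf_{h\in\mathcal H}R(h,\mathbf g)+\epsilon\Big\}.$$

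**Theorem 3** (Bounds for Fair Use in Expectation). *For $k\ge2$,*
$$\frac{\min\{k,L\}^2}{C\epsilon^2}\le m_{\rm mean}(k,\epsilon)\le C\min\left\{\frac V{\epsilon^2}+\frac{k^3}{\epsilon^3},\ \frac{L^5\ln^3(L/\epsilon)}{\epsilon^3}\right\}.$$
*In particular, $\sup_km_{\rm mean}(k,\epsilon)<\infty$ if and only if $L<\infty$.*

**Proof Sketch.** We smooth the choice from the menu to get an ideal classifier $G(Q)$ for each distribution $Q$. A group with distribution $P$ weakly prefers $G(P)$ to every $G(Q)$. We then build an unbiased estimator of a slightly scaled $G(P)$ that takes values in $[-1,1]$. See Appendix B.4.

### 4.2 Implications for Auditing

When $L<\infty$, Theorem 3 gives exact fair use to every group at an expected cost per group that is independent of $k$. The cost of an audit grows at least linearly in $k$ [1]. For large $k$, fair use can thus be guaranteed with less data than it takes to test it. The two results are consistent, since the audit concerns one realized model and Theorem 3 concerns the procedure that produced it. When $L=\infty$, the cost of training also grows without bound.

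## 5 Concluding Remarks

Whether the data needed from each group must grow with the number of attributes depends on the benchmark class. If the class is online learnable, a fixed amount per group supports any number of attributes. Otherwise the amount must grow at least quadratically in $k$.

Some questions remain. The exponent of $L$ in Theorem 1 lies between 2 and 4, and the exponent of $k$ in Theorem 3 lies between 2 and 3. The $k^2$ learner needs only one call to empirical risk minimization per group, but we make no efficiency claim for the learner with cost independent of $k$. Finally, our lower bounds concern exact or nearly exact fair use. If envy of order $\epsilon$ is acceptable, separate training for each group already controls it.

# Supplementary Material

## A Preliminaries and Notation

The letter $C$ denotes universal constants that may change between occurrences. We identify a sample $S$ with its empirical distribution. We write $c^*_Q=\sup_{h\in\mathcal H}c_Q(h)$ and $s_+=\max\{s,0\}$. Besides the inequalities of Hoeffding, Hölder and Pinsker, we use two standard facts.

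**Fact 1** (Uniform convergence [20]). Let a $\pm1$-valued class have VC dimension at most $D$, where $D\ge1$. Let $S$ consist of $n$ independent draws from $Q$, and let $W=\sup_f|c_S(f)-c_Q(f)|$. Then $\mathbb EW^p\le C(D/n)^{p/2}$ for $p=1,2,3$, and $\Pr(W>\mathbb EW+s)\le e^{-ns^2/2}$. By Hoeffding's comparison inequality, the moment bounds also hold when $S$ is drawn without replacement from a finite population $Q$.

**Fact 2** (Adaptive sampling [21]). Suppose a learner draws $N_{\mathbf g}$ samples from group $\mathbf g$. The KL divergence between the laws of its output under $(P_{\mathbf g})$ and $(P'_{\mathbf g})$ is at most $\sum_{\mathbf g}\mathbb E[N_{\mathbf g}]\,\mathsf{KL}(P_{\mathbf g}\|P'_{\mathbf g})$, with the expectation taken under $(P_{\mathbf g})$.

## B Proofs

### B.1 Proof of Theorem 1

**Hard Distributions.** Fix an integer $1\le T\le L-1$ and a number $a>0$ with $aT\le1/4$. Take a shattered tree of depth $T+1$ with root $x_*$, and put $y_*=h_0(x_*)$. Index the nodes of the subtree below the edge $y_*$ by strings $v\in\{\pm1\}^{\le T}$. Let $x_v$ be the point at an internal node $v$. The points along any path are distinct, since the tree is shattered. Define
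$$\mu_v(h)=\tfrac12y_*h(x_*)+a\sum_{i\le|v|}v_i\,h(x_{v_1\dots v_{i-1}}).$$

For internal $v$ and $|t|\le a$, let $P_{v,t}$ put

- mass $1/2$ on $(x_*,y_*)$;
- mass $a$ on $(x_{v_1\dots v_{i-1}},v_i)$ for each $i\le|v|$;
- mass $(\frac12-a|v|\pm t)/2$ on $(x_v,\pm1)$.

Then $c_{P_{v,t}}(h)=\mu_v(h)+t\,h(x_v)$. Condition (1) holds because $h_0$ has correlation at least $\frac12-aT$. On the common support,
$$\left|\ln\frac{P_{v,t}}{P_{v,t'}}\right|\le\frac{|t-t'|}{\frac12-aT}.\tag{2}$$

The *anchor* for the leaf $w=(v,\pm1)$ is a group with distribution $P_{v,\pm a}$. Its correlation functional is $\mu_w$, and $\mathcal H$ attains the value $\frac12+aT$ on it.

Given finitely many classifiers, let $\Phi(\mu)$ be the largest value of the functional $\mu$ on them. Unless stated otherwise, these are the classifiers $h_{\mathbf g}$ output by the learner. The *bend* at an internal node $v$ is
$$B_v=\tfrac12\big(\Phi(\mu_{v+})+\Phi(\mu_{v-})\big)-\Phi(\mu_v).$$
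The function $\phi_v(t)=\max_{\mathbf g}[\mu_v(h_{\mathbf g})+t\,h_{\mathbf g}(x_v)]$ is convex and 1-Lipschitz, so $0\le B_v\le a$. Telescoping along a random path gives
$$\sum_{|v|<T}2^{-|v|}B_v=2^{-T}\sum_{|w|=T}\big(\Phi(\mu_w)-\Phi(\mu_\emptyset)\big).\tag{3}$$
The weights on the left sum to $T$. Each difference on the right is at least $-aT$. Since $\Phi(\mu_\emptyset)\le\frac12$, the difference is at least $aT-2\epsilon$ if the anchor for $w$ has excess error at most $\epsilon$.

Fix an integer $J\ge1$ and put $t_i=ia/J$. For $|i|<J$, a *$(v,i)$-probe* is a group with distribution $P_{v,t_{i+\sigma}}$, where $\sigma$ is a uniform sign. Signs are independent across probes. A guarantee that holds for all distributions also holds on average over these signs.

**Lemma 1** (Probes). *Let $b\ge2a/(J(\frac12-aT))$ and $z=b\sqrt m$. Let $\Lambda$ be the log-likelihood ratio between the two signs of a probe, computed from its sample.*

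*(a) Given the sign, $|\mathbb E\Lambda|\le z^2/2$, and $\Lambda-\mathbb E\Lambda$ is sub-Gaussian with variance proxy $z^2$.*

*(b) Given the dataset and the learner's coins, each sign has probability at least $p\triangleq(1+e^{|\Lambda|})^{-1}\ge\frac12-\frac14|\Lambda|$.*

*(c) For each internal $v$ there is an index $i$, determined by the output, such that every $(v,i)$-probe has envy at least $B_v/(2J^2)$ under at least one of its signs.*

*Proof.* (a) By (2), $\Lambda$ is a sum of $m$ independent terms $\ell\in[-b,b]$, which gives the sub-Gaussian bound. Under $\sigma=+1$, Hoeffding's lemma gives $0=\ln\mathbb Ee^{-\ell}\le-\mathbb E\ell+b^2/2$. So the per-sample KL divergence $\mathbb E\ell$ lies in $[0,b^2/2]$. The other sign is symmetric.

(b) The posterior of a sign depends only on that probe's sample. The claim follows from Bayes' rule.

(c) Put $\Delta_i=\phi_v(t_{i+1})+\phi_v(t_{i-1})-2\phi_v(t_i)$. We have $2B_v=\sum_{|i|<J}(J-|i|)\Delta_i$, and these weights sum to $J^2$. Hence some $\Delta_i\ge2B_v/J^2$. The correlation of a probe's own classifier is an affine function of $t$ lying below $\phi_v$. Its shortfalls from $\phi_v$ at $t_{i-1}$ and $t_{i+1}$ therefore sum to at least $\Delta_i$. Envy is half the shortfall, so one sign gives envy at least $\Delta_i/4$. ∎

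**Lower Bound.** Set
$$T=\min\{L-1,\lfloor k/2\rfloor\},\quad a=\frac{8\epsilon}T,\quad J=\Big\lfloor\frac1{32\delta}\Big\rfloor,\quad K=2J-1,\quad b=\frac{5a}J.$$
This $b$ is allowed in Lemma 1 because $aT\le0.08$. Use one anchor per leaf and $12K$ probes for each pair $(v,i)$. This takes at most $2^T(1+12K^2)\le2^T/\delta^2\le d$ groups. Make the remaining groups copies of an anchor.

Suppose that a learner meets the relaxed requirement in Theorem 1 and that $z\le1/4$. Each anchor is accurate with probability at least $31/32$. So the right side of (3) has expectation at least
$$aT\Big(\frac{31}{32}\cdot\frac34-\frac1{32}\Big)\ge\frac58aT.$$
Some fixed node $v$ therefore has $\mathbb EB_v\ge5a/8$. Since $B_v\le a$, it follows that $\Pr(B_v\ge a/4)\ge1/2$.

By Lemma 1(a), $\mathbb E|\Lambda|\le z^2/2+z\le9/32$, so $\mathbb Ep\ge3/8$. The values $p\in[0,\frac12]$ of different probes are independent. By Hoeffding's inequality, their average over the $(v,i)$-probes is below $1/4$ with probability at most $e^{-3K/2}$. As $Ke^{-3K/2}\le1/4$, all $K$ averages at $v$ are at least $1/4$ with probability at least $3/4$.

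Both events hold together with probability at least $1/4$, and both are determined by the dataset and the coins. Call a probe *failed* if its envy is at least $a/(8J^2)=\epsilon/(TJ^2)$. This exceeds the allowed envy $\epsilon\delta^2/\min\{k,L\}$. By Lemma 1(b) and (c), the expected fraction of failed probes at $v$ is at least
$$\frac14\cdot\frac1{4K}>\frac1{32J}\ge\delta.$$
This is a contradiction, so $z>1/4$. Thus $m>T^2J^2/(160\epsilon)^2$. The bound follows from $T\ge\min\{k,L\}/3$ and $J\ge1/(64\delta)$.

**Upper Bound.** We first define the menus from which groups choose.

**Definition 5** (Menu). Let $N\ge2$ and $0<\tau\le1/100$. An *$(N,\tau)$-menu* is a countable set $\mathcal U$ of classifiers that contains $h_0$ and has two properties.

1. Every other member has the form $sf$, where $0<s\le e^{-\tau}$ and $f$ lies in a fixed $\pm1$-valued class of VC dimension at most $\log_2N$.
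2. For every distribution $Q$, at most $N$ members satisfy $c_Q(u)\ge e^{-2\tau}M(Q)$, where $M(Q)\triangleq\max\{\theta/2,\ \sup_{u\in\mathcal U}c_Q(u)\}$.

By the first property and Fact 1, a sample $S$ of size $n$ from $Q$ satisfies
$$\mathbb E\sup_{u\in\mathcal U}|c_S(u)-c_Q(u)|^p\le C\Big(\frac{\ln N}n\Big)^{p/2},\qquad p=1,2,3,\tag{4}$$
whether it is drawn with or without replacement.

**Lemma 2** (Menus Exist).

*(a) From $C(V+\ln(1/\delta))/\epsilon^2$ samples per group, one can build a $(d+1,\epsilon/4)$-menu such that each group has $M(P_{\mathbf g})\ge c^*_{P_{\mathbf g}}-\epsilon/2$ with probability at least $1-\delta/2$. With $CV/\epsilon^2$ samples per group, this inequality holds in expectation.*

*(b) If $L<\infty$, there is a fixed $(N,\epsilon/8L)$-menu with $\ln N\le CL\ln(L/\epsilon)$ and $M(Q)\ge c^*_Q-\epsilon/2$ for every $Q$.*

*Proof.* (a) Let $f_{\mathbf g}\in\mathcal H$ minimize the empirical error on group $\mathbf g$. Take $\mathcal U=\{h_0\}\cup\{e^{-\epsilon/4}f_{\mathbf g}\}_{\mathbf g}$ and apply Fact 1.

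(b) We use the rank of [9]. Steps 1 and 2 are due to [10] and [9], and we include their proofs for completeness.

Write $\mathcal H[f,A]$ for the members of $\mathcal H$ that agree with $f$ on $A$, and give the empty class dimension $-1$. Let $F_{-1}=\{\pm1\}^{\mathcal X}$. For $0\le j\le L+1$, let
$$F_j=\{f\in F_{j-1}:\operatorname{Ldim}\mathcal H[f,A]\ge j\text{ whenever }|A|\le L+1-j\}.$$
Then $\mathcal H\subseteq F_0$ and $F_{L+1}=\emptyset$. The *rank* $\rho(f)$ of $f\in F_0$ is the largest $j$ with $f\in F_j$.

A tree of depth $L+1$ shattered by $F_0$ would be shattered by $\mathcal H$, so $\operatorname{Ldim}F_0\le L$. It follows that $F_0$ is countable, by induction on the dimension. Indeed, at each point at most one label preserves the dimension of a class. So all members but at most one lie in countably many subclasses of smaller dimension.

Put $\tau=\epsilon/(8L)$, $\eta=\theta\tau/8$ and $s_j=e^{-\tau-3\tau(L-j)}$. Define
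$$\mathcal U=\{h_0\}\cup\{s_{\rho(f)}f:f\in F_0\}.$$
Since $s_j\ge1-4L\tau=1-\epsilon/2$, we have $M(Q)\ge c^*_Q-\epsilon/2$.

Fix $Q$ and write $M=M(Q)$. Suppose that $\lceil4\eta^{-L}\rceil$ functions of the same rank $j$ satisfy $s_jc_Q(f)\ge e^{-2\tau}M$. We derive a contradiction.

*Step 1: extract a good family.* If some point splits the family into two parts, each holding more than an $\eta$ fraction, keep a part of smaller Littlestone dimension. This can happen at most $L$ times. We end with a family $\mathcal E$ of at least four functions such that, at each point, at most an $\eta$ fraction disagree with their majority vote $f'$.

*Step 2: the majority has higher rank.* On any set $A$ of at most $L+1$ points, at least half of $\mathcal E$ agrees with $f'$, because $\eta(L+1)\le1/2$. In particular $f'\in F_0$. Now let $0\le i\le j$ and $|A|\le L-i$. Choose distinct $f_1,f_2\in\mathcal E$ that agree with $f'$ on $A$, and a point $x$ where they differ. Both $\mathcal H[f_1,A\cup\{x\}]$ and $\mathcal H[f_2,A\cup\{x\}]$ have dimension at least $i$. Hence $\mathcal H[f',A]$ has dimension at least $i+1$. This proves $f'\in F_{j+1}$, which is already a contradiction if $j=L$.

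*Step 3: the majority beats the whole menu.* The function $f'$ is pointwise within $2\eta$ of the average of $\mathcal E$. Therefore
$$s_jc_Q(f')\ge e^{-2\tau}M-2\eta>e^{-3\tau}M,$$
where we used $(e^{-2\tau}-e^{-3\tau})M\ge\tau e^{-3\tau}\theta/2>2\eta$. Since $s_{\rho(f')}\ge e^{3\tau}s_j$, we get $s_{\rho(f')}c_Q(f')>M$. This contradicts the definition of $M$.

Thus $N=1+(L+1)\lceil4\eta^{-L}\rceil$ works. The VC dimension of $F_0$ is at most $L\le\log_2N$. ∎

We now price the menu. Put $\alpha=\delta/(16N)$ and $q=(2/\tau)\ln(1/\alpha)$. Draw independent standard exponential variables $(E_u)_{u\in\mathcal U}$, and let $\tilde E_u$ be $E_u$ clipped to $[\alpha,1/\alpha]$. Set
$$\xi_u=(\alpha/\tilde E_u)^{1/q}\in[e^{-\tau},1].$$
The *offers* are the functions $(\xi_u/\xi_{h_0})\,u$. They take values in $[-1,1]$ by the first menu property, and $h_0$ is one of them.

**Lemma 3** (Exact Selection). *Let $P$ obey (1). Let $S$ be a sample from $P$, independent of the offers, of size $m\ge C\ln^2(N/\delta)/(\tau\delta)^2$. With probability at least $1-\delta/2$, a unique offer maximizes $c_S$, and the same offer maximizes $c_P$. Its correlation under $P$ is then at least $M(P)-\tau$.*

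*Proof.* Write $M=M(P)\ge\theta$ and $\mathcal A=\{u:c_P(u)\ge e^{-2\tau}M\}$, so that $|\mathcal A|\le N$. Some $u\in\mathcal A$ has $c_P(u)=M$, and hence $\xi_uc_P(u)\ge e^{-\tau}M$. This gives the last claim. Every $u\notin\mathcal A$ has $\xi_uc_P(u)<e^{-2\tau}M$, which is smaller by at least $\theta\tau/2$.

We restrict to two events. The first is $\sup_u|c_S(u)-c_P(u)|<\theta\tau/4$. By (4) and Markov's inequality, it fails with probability at most $\delta/8$. On this event, both maximizers lie in $\mathcal A$ and $c_S>0$ on $\mathcal A$. The second is that no $E_u$ with $u\in\mathcal A$ is clipped. It fails with probability at most $2N\alpha=\delta/8$.

Put $w_u=c_P(u)^q$ and $\hat w_u=(c_S(u))_+^q$. On these events, the two maximizers are the minimizers over $\mathcal A$ of $E_u/w_u$ and of $E_u/\hat w_u$, which are almost surely unique.

We compare them by the standard coupling of exponential races [22]. Given a sample in the first event, $u$ wins both races with probability
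$$\Big(\sum_{u'\in\mathcal A}\max\Big\{\frac{w_{u'}}{w_u},\frac{\hat w_{u'}}{\hat w_u}\Big\}\Big)^{-1}\ge\frac{\min\{w_u,\hat w_u\}}{\sum_{u'\in\mathcal A}\max\{w_{u'},\hat w_{u'}\}}.$$
So the winners differ with probability at most $\sum_{\mathcal A}|\hat w_u-w_u|\big/\sum_{\mathcal A}w_u$.

For $u\in\mathcal A$, let $Z=c_S(u)/c_P(u)-1$. Since $c_P(u)\ge\theta/2$, this variable is centered and sub-Gaussian with variance proxy $C/m$. Using $q\le\sqrt m$ and Cauchy–Schwarz,
$$\mathbb E\Big|\frac{\hat w_u}{w_u}-1\Big|\le\mathbb E\big[q|Z|e^{q|Z|}\big]\le\frac{Cq}{\sqrt m}\le\frac\delta4.$$
The three failure probabilities sum to at most $\delta/2$. ∎

The learner builds a menu by Lemma 2 and draws one set of offers for all groups. It gives each group the offer that is best on a fresh sample from that group, or $h_0$ if there is no unique best offer.

Every deployed classifier is an offer, and so is $h_0$. On the event of Lemma 3, group $\mathbf g$ therefore receives fair use, whatever the other groups were given. On the event of Lemma 2 as well, its correlation is at least $c^*_{P_{\mathbf g}}-\epsilon$, so it is served. Substituting the two pairs $(N,\tau)$ gives the two upper bounds. ∎

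### B.2 Proof of Corollary 1

The lower bound of Theorem 1 gives $1\Rightarrow3$, the upper bound gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. The equivalences $3\Leftrightarrow4$ and $3\Leftrightarrow5$ are the theorems of [7] and [8]. If $L=\infty$ and $k^2\ge V$, the two sides of Theorem 1 agree up to a constant. ∎

### B.3 Proofs of Theorem 2 and Corollary 2

**Lower Bound.** Use the distributions of Appendix B.1 with
$$T=1,\qquad a=\frac{9\epsilon}4,\qquad J=\frac{d-2}2,\qquad b=\frac{20\epsilon}{d-2}.$$
This $b$ is allowed in Lemma 1 because $\frac12-a\ge0.45$. Take the two anchors, one probe for each of the $d-3$ indices $i$, and one extra copy of an anchor.

If both anchors are served, then (3) gives $B_\emptyset\ge a-2\epsilon>0$. By Lemma 1(c), some probe determined by the output then has positive envy under one of its signs. By Lemma 1(b),
$$\Pr(\text{all groups are served})\le\tfrac12+\tfrac14\,\mathbb E\max_i|\Lambda_i|.$$
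Put $r=\sqrt{2\ln(2d)}$. Lemma 1(a) and the sub-Gaussian maximal inequality give $\mathbb E\max_i|\Lambda_i|\le z^2/2+rz$. Success with probability $3/4$ thus requires $z^2/2+rz\ge1$, and so
$$z\ge\sqrt{r^2+2}-r\ge\frac1{\sqrt{r^2+2}}=\frac1{\sqrt{2\ln(2ed)}}.$$
The bound follows from $m=z^2/b^2$.

**Upper Bound.** Apply Theorem 1 with $\delta=1/(32d)$ and take a union bound over groups.

**Corollary.** At $\epsilon=0.01$, the total sample size must be at least $d(d-2)^2/(0.08\ln(2ed))$. This increases with $d$ and exceeds $1.1\times10^{10}$ at $d=2^{11}$. ∎

### B.4 Proof of Theorem 3

**Lower Bound.** Take $T=\min\{k,L\}-1$ and $a=8\epsilon/T$. Create a slot $(v,\pm)$ with distribution $P_{v,\pm a}$ for each internal $v$ and each sign. There are fewer than $d$ such slots, so add copies until there are $d$. Assign slots to groups by a uniformly random bijection.

For each slot $w$, let $\bar h_w$ be the expected classifier of the group that holds it, averaged over the bijection and the training. Define $\Phi$ from these $d$ classifiers.

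The conditions of Definition 4 are linear in the classifiers, so they survive this averaging. Envy-freeness gives $\Phi(\mu_{v\pm})=\mu_{v\pm}(\bar h_{v\pm})$. Since $\mu_v(\bar h_{v\pm})\le\Phi(\mu_v)$,
$$B_v\le\tfrac a2\big(\bar h_{v+}(x_v)-\bar h_{v-}(x_v)\big).$$
Accuracy and (3) give a node $v$ with $B_v\ge3a/4$. At this node, $\bar h_{v+}(x_v)-\bar h_{v-}(x_v)\ge3/2$.

Swapping the slots $(v,+)$ and $(v,-)$ preserves the law of the bijection. So for some bijection, the swap changes $\mathbb Eh_{\mathbf g}(x_v)$ by at least $3/2$, where $\mathbf g$ holds $(v,+)$ before the swap. The two output laws are then at total variation distance at least $3/4$.

As in Lemma 1(a) with $J=1$, the two swapped distributions have KL divergence at most $(5a)^2/2$ in each direction. Pinsker's inequality and Fact 2 give $9/8\le25a^2m$. Since $T\ge\min\{k,L\}/2$, the bound follows.

**Upper Bound.** Build an $(N,\tau)$-menu by Lemma 2 and condition on it. All further samples are fresh. In this proof, put $q=5+\ln(N+1)$ and $\lambda=q/\tau$.

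*Step 1: an ideal classifier.* For a distribution $Q$, define scores $r_u=c_Q(u)$ for $u\in\mathcal U$, together with a dummy score $r_\perp=\theta/2$. The largest score is $M=M(Q)$. Unless indicated otherwise, sums include the index $\perp$.

Let $t=t(Q)\in[M/(1+\tau),M]$ solve
$$\sum_u(y_u)_+^q=1,\qquad y_u\triangleq\frac{r_u/t-1}\tau.\tag{5}$$
On this interval at most $N+1$ terms are nonzero. The sum is at least 1 at the left end and 0 at the right end, and it is strictly decreasing while positive. So the solution exists and is unique. Define
$$\pi_u(Q)=\frac{(y_u)_+^{q-1}}{\tau+\sum_{u'}(y_{u'})_+^{q-1}},\qquad G(Q)=\sum_{u\in\mathcal U}\pi_u(Q)\,u.$$
Then $G(Q)$ is a classifier.

Let $P$ obey (1), with associated quantities $r,t,y$. Let $y'$ be associated with an arbitrary $Q$. Since $r_u=t(1+\tau y_u)$, Hölder's inequality and (5) give
$$\sum_u(y'_u)_+^{q-1}r_u\le t\Big(\sum_u(y'_u)_+^{q-1}+\tau\Big),$$
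with equality when $Q=P$. The dummy term on the left is nonnegative. It vanishes when $Q=P$, because $t\ge\theta/(1+\tau)>r_\perp$. Hence
$$c_P(G(Q))\le c_P(G(P))=t(P)\quad\text{for all }Q,\qquad t(P)\ge\frac{M(P)}{1+\tau}.\tag{6}$$

*Step 2: smoothness.* Fix $x\in\mathcal X$ and regard $G(\cdot)(x)$ as a function of the score vector. We claim that at the score vector of any distribution, its derivatives of order $j=1,2,3$ have norm at most $C\lambda^j$ with respect to the sup norm.

We have $t\ge e^{-\tau}M$, while all but $N+1$ scores are below $e^{-2\tau}M$. In a neighborhood, (5) therefore involves only those $N+1$ coordinates. As $q>5$, the implicit function theorem shows that $t$ and $G$ are three times continuously differentiable there. By (5) and Hölder's inequality,
$$1\le\sum_u(y_u)_+^{q-i}\le(N+1)^{i/q}\le e^i,\qquad 1\le i\le4.\tag{7}$$

Differentiate in a direction $\beta$ with $\|\beta\|_\infty\le1$, and write $\zeta=1/t\le C$. Then
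$$y_u^{(j)}=\frac{r_u\zeta^{(j)}+j\beta_u\zeta^{(j-1)}}\tau.$$
We show by induction on $j\le3$ that $|\zeta^{(j)}|/\tau$ and all $|y_u^{(j)}|$ are at most $C\lambda^j/q$.

First, $|\zeta^{(j-1)}|/\tau\le C\lambda^j/q$. For $j=1$ this holds because $1/\tau=\lambda/q$, and for $j>1$ it follows from the induction hypothesis.

Next, differentiate (5) $j$ times. Apart from $q\sum_u(y_u)_+^{q-1}y_u^{(j)}$, each resulting sum has a coefficient at most $Cq^i$ for some $i\ge2$, a factor $(y_u)_+^{q-i}$, and $i$ derivatives of $y_u$ whose orders add to $j$. By induction and (7), each such sum is at most $C\lambda^j$ in absolute value. The contribution of the terms $j\beta_u\zeta^{(j-1)}/\tau$ is also at most $C\lambda^j$. Therefore
$$\frac{|\zeta^{(j)}|}\tau\cdot q\sum_u(y_u)_+^{q-1}r_u\le C\lambda^j.$$
Since $r_u>t$ whenever $y_u>0$, the last sum is at least $t\ge1/C$. This completes the induction.

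The same calculation bounds the $j$-th derivatives of the numerator and denominator of $G(\cdot)(x)$ by $C\lambda^j$. The denominator is at least 1, so the claim follows from the quotient rule.

*Step 3: removing the bias.* For a sample $S$ of size $n$, let $S'$ be a uniformly random half of $S$, and let $S''$ be a uniformly random half of $S'$. Write $\mathbb E_S$ for the expectation over these choices. Define
$$A(S)=2G(S)-\mathbb E_SG(S'),$$
$$D(S)=A(S)-\mathbb E_SA(S')=2G(S)-3\,\mathbb E_SG(S')+\mathbb E_SG(S'').$$
Expand $G$ around the score vector of $S$. Step 2 applies along each segment, because mixtures of distributions are distributions. The linear terms have mean zero.

The mean of $n'$ draws without replacement from $S$ has covariance $\frac{n/n'-1}{n-1}$ times that of a single draw. So the covariance for $S''$ is three times that for $S'$, and the quadratic terms in $D(S)$ cancel. By (4), for every $S$ and at every $x$,
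$$|A(S)-G(S)|\le\frac{C\lambda^2\ln N}n,\qquad|D(S)|\le C\Big(\frac{\lambda^2\ln N}n\Big)^{3/2}.\tag{8}$$

Let $S_n$ denote $n$ independent draws from $P$. Then $\mathbb ED(S_n)=\mathbb EA(S_n)-\mathbb EA(S_{n/2})$. By (4), (8) and Step 2, we also have $\mathbb EA(S_n)\to G(P)$.

*Step 4: the learner.* Let $n_0$ be the least even integer above $C_0\lambda^2\ln N/\epsilon$, where $C_0$ is a large constant. For each group, draw an integer $j\ge1$ with probability $p_j=(2^{3/2}-1)2^{-3j/2}$. Request a sample $S$ of size $2^jn_0$, and let $S_0$ be its first $n_0$ points. Output
$$h_{\mathbf g}=\frac{A(S_0)+D(S)/p_j}{1+\epsilon/2}.$$
By (8), this function takes values in $[-1,1]$ when $C_0$ is large enough. The expected sample size is $n_0\sum_j2^jp_j\le Cn_0$. The expectations of $D$ telescope, so
$$\mathbb Eh_{\mathbf g}=\frac{G(P_{\mathbf g})}{1+\epsilon/2}.$$

Put $\kappa=1/((1+\epsilon/2)(1+\tau))\ge1-\epsilon$. By (6), no group has envy in expectation, and the expected correlation of $h_{\mathbf g}$ on its own group is at least $\kappa M(P_{\mathbf g})$. This is at least $c_{P_{\mathbf g}}(\kappa h_0)$, which gives rationality. After averaging over the menu, it is also at least $c^*_{P_{\mathbf g}}-3\epsilon/2$, which gives accuracy.

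Finally, $n_0\le C\ln^3N/(\tau^2\epsilon)$. Substituting the two menus of Lemma 2 gives the two upper bounds. ∎

## C Further Insights on the Assumptions

**Randomized predictions are necessary.** Let $k\ge2$, $T=1$ and $a=1/4$. Take the two anchors and a third group with distribution $P_{\emptyset,\sigma\omega}$, where $\sigma$ is a uniform sign and $\omega>0$ is small. Accurate deterministic classifiers for the anchors predict $y_*$ at $x_*$ and opposite labels at $x_\emptyset$. The third group then has no envy only if its classifier predicts $\sigma$ at $x_\emptyset$. For fixed $m$ and $\omega\to0$, all three groups are served with probability at most $1/2+o(1)$. So neither requirement of Definition 3 can be met with deterministic classifiers.

**Condition (1) cannot be dropped.** Let three groups be supported on $x_*$, with mean labels $+1$, $-1$ and $\sigma\omega$. Accuracy forces the first two classifiers to have opposite signs at $x_*$. The third group has no envy only if its classifier has sign $\sigma$ there. The previous argument now applies to randomized classifiers as well.

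**Theorem 3 requires $\kappa<1$.** With $T=1$ and $a=1/4$, give all groups the distribution $P_{\emptyset,t}$ for $t=a\,h_0(x_\emptyset)$. Then $h_0$ is optimal, so rationality in expectation with $\kappa=1$ forces $h_{\mathbf g}(x_\emptyset)=h_0(x_\emptyset)$ almost surely. The distribution $P_{\emptyset,-t}$ has the same support, and the learner stops almost surely. It therefore makes the same prediction under $P_{\emptyset,-t}$, where its excess error is at least $1/4$.
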